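# Hidden Constraints Do Not Hide the Reward: Inverse Reinforcement Learning from Randomized Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert may avoid an action because it is unrewarding or because it is forbidden. Identifiability results for Inverse Reinforcement Learning (IRL) remove this ambiguity by assuming that constraints are absent or known. We consider experts who share a reward, obey arbitrary private and unobserved convex constraints, and act under slightly randomized transition laws. For optimal experts, we show that the reward lies in the kernel of an explicit moment matrix. Under a monotonicity condition, and for any convex regularization, this kernel consists exactly of the directions left undetermined by a learner who is told every constraint, transition law, and occupancy measure. Hiding the constraints therefore costs no identifiability. Two state-action samples from each of $N$ optimal experts recover an identifiable reward at the optimal rate $N^{-1/2}$. For experts with a known regularization, two environments per expert give the rate $N^{-1/4}$. Neither estimator models the constraints or the dynamics.

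## 1 Introduction

IRL aims to extract from demonstrations a reward that remains useful when circumstances change (Ng & Russell, 2000). Demonstrators, however, work under safety rules, physical limits, and personal risk budgets. These differ between people and are rarely recorded. A reward fitted to their behavior absorbs these restrictions and passes them on to agents to whom they do not apply.

In a fixed environment nothing can be done, since any behavior is optimal for any reward if the constraints permit nothing else. This paper shows that *a small randomization of the dynamics separates the reward from the constraints, without learning the constraints*.

**Related Work** Entropy-regularized behavior determines the reward up to potential shaping (Ng et al., 1999; Cao et al., 2021), and several environments can remove this ambiguity (Amin & Singh, 2016; Cao et al., 2021; Rolland et al., 2022).

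Our starting point is the constrained theory of Schlaginhaufen & Kamgarpour (2023). Their Theorem 4.5 shows that every active constraint adds its cost vector to the ambiguity. Their Theorem 4.12 shows, under regularity assumptions, that transfer to nearby transition laws and new thresholds requires the reward up to a constant. Their sufficient condition for this involves the transition law and the safety costs. They point to learning from experts with differing dynamics and constraints as a possible way to avoid needing that knowledge. Later work gives robust transfer bounds, fast rates, and active selection of dynamics (Schlaginhaufen & Kamgarpour, 2024; 2026; Villin et al., 2026), but for unconstrained experts.

Constraint inference usually takes the reward as given (Scobee & Sastry, 2020; Malik et al., 2021; Zhang et al., 2026). Lindner et al. (2024) allow unknown rewards and learn a shared safe set, without recovering the rewards. Chou et al. (2020) and Shah et al. (2026) fit objectives jointly with a model of shared constraints. We know of no earlier identifiability guarantee for the reward under private, unmodeled constraints.

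Our tools come largely from demand theory. We use the identity of Roy (1947), the link between revealed preference and the sign of the Slutsky matrix (Kihlstrom et al., 1976), and integration by parts against the design (Stoker, 1986). It is known that second moments of demand reveal average income and substitution effects (Härdle et al., 1991; Hoderlein, 2011; Maes & Malhotra, 2024), and our moment matrix is an integrated average Slutsky matrix. Dette et al. (2016) study its sign through quantiles of linear combinations of demands. In that literature, preferences are heterogeneous and feasible sets are observed. Here the roles are reversed, and the object of interest is the kernel.

**Contribution** We first show that the reward of optimal experts is annihilated by an observable matrix, whatever their convex constraints (Theorem 4.1). Our main result (Theorem 4.2) shows that, under monotonicity, this matrix dominates the constrained IRL loss computed with the *true* constraints and has the same null directions. No smoothness is assumed, so polyhedral constraints and discontinuous policies are covered. As a consequence, unrestricted rewards can be identifiable even when every expert has $n(m-1)-1$ active hidden constraints, for $n$ states and $m$ actions (Corollary 4.4). Section 5 gives estimators, transfer guarantees, and a lower bound.

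## 2 Background

**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa_1(M)\le\kappa_2(M)$ for the two smallest singular values of $M$. Points of $\mathbb R^d\times\mathbb R$ are written $z=(x,y)$, and $B_\rho$ is the open ball of radius $\rho$ about the origin in this space.

**Constrained Markov Decision Processes** Let $\Delta$ be the simplex over the $nm$ state-action pairs. A transition law is a row-stochastic matrix $P\in\mathbb R^{nm\times n}$, and $E\in\mathbb R^{nm\times n}$ is defined by $(Ev)(s,a)=v(s)$. For a discount factor $\gamma\in(0,1)$ and an initial distribution $\nu_0$, the occupancy measures are the $\mu\in\Delta$ satisfying $(E-\gamma P)^\top\mu=(1-\gamma)\nu_0$ (Altman, 1999). The potential shaping transformations form the $n$-dimensional space $\mathcal U^P=\operatorname{span}(E-\gamma P)$.

Rewards have the form $\Phi\theta$, where $\Phi\in\mathbb R^{nm\times d}$ is known, its rows have norm at most one, and $[\mathbf 1,\Phi]$ has full column rank. The choice $d=nm-1$ gives all rewards modulo constants. Given a known continuous convex regularization $f:\Delta\to\mathbb R$, an expert maximizes

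$$J_\theta(\mu)=\theta^\top\Phi^\top\mu-f(\mu)$$

over the occupancy measures in a closed convex set $\mathcal C\subseteq\Delta$.

The set $\mathcal C$ can encode any number of safety constraints $\Psi^\top\mu\le b$. It can also encode a lower bound on entropy or another convex budget. Thus $f=0$ includes experts with private and unknown regularizers, provided these enter as constraints.

**Randomized Transition Laws** Given a base law $P_0$ and a nonzero $w\in\mathbb R^n$ whose entries sum to zero, let

$$P_z(\cdot|s,a)=P_0(\cdot|s,a)+\big(y+\Phi(s,a)^\top x\big)\,w. \tag{1}$$

For instance, suppose that with a small probability $p$ the next state is overridden by a lottery between two states $s_+$ and $s_-$. If $s_+$ wins with probability $\frac12+\frac16(y+\Phi(s,a)^\top x)$, we obtain (1) with $w=\frac p6(e_{s_+}-e_{s_-})$. Running this lottery requires no model of the dynamics.

## 3 Convex Viewpoint

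**Budget Reformulation** Fix an expert of type $\omega=(\mathcal C,P_0,w,\nu_0,\gamma)$. Let $\mathcal K$ be the compact convex set of $\mu\in\mathcal C$ such that

$$(E-\gamma P_0)^\top\mu-(1-\gamma)\nu_0=\gamma\,\tau(\mu)\,w$$

for some scalar $\tau(\mu)$. The function $c_x(\mu)=\tau(\mu)-x^\top\Phi^\top\mu$ is affine on $\mathcal K$. Substituting (1) into the flow equations shows that the feasible set under $P_z$ is

$$\mathcal F(z)=\{\mu\in\mathcal K: c_x(\mu)=y\}.$$

The expert thus resembles a consumer with income $y$ and subsidies $x$. Let $V_\theta(z)=\max_{\mu\in\mathcal F(z)}J_\theta(\mu)$. We omit the subscript when $\theta$ is the true parameter $\theta^E$.

**Assumption 3.1 (Feasibility).** For all $z\in B_2$, the matrix $P_z$ is a transition law and $\mathcal F(z)\ne\emptyset$.

**Assumption 3.2 (Monotonicity).** There is $\lambda>0$ such that $V(x,y')-V(x,y)\ge\lambda(y'-y)$ whenever $y'\ge y$ and both points lie in $B_2$.

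The radius $2$ only fixes the scale of $w$, which may be arbitrarily small. Assumption 3.2 says that the expert benefits from better odds in the lottery, in analogy with the monotonicity condition of Imbens & Angrist (1994). The size of the benefit is unknown and may depend on the constraints.

**Example 3.3.** Let $w=c(e_{s_+}-e_{s_-})$ with $c>0$ and $\mathcal C=\{\mu\in\Delta:\Psi^\top\mu\le b\}$. Let $f(\mu)=\mathbb E_{(s,a)\sim\mu}\,\Omega(\pi^\mu(\cdot|s))$, where $\Omega$ is convex and $\pi^\mu$ is the policy of $\mu$. Suppose that, for each action, the states $s_\pm$ have the same transitions under $P_0$, the costs at $s_+$ are no larger, and the reward at $s_+$ is larger by at least $r_0>0$. Then Assumption 3.1 implies Assumption 3.2 with $\lambda=\gamma cr_0/2$, for any number of constraints.

**Duality** We need three consequences of the reformulation. They are proved, together with Example 3.3, in Appendix A.

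**Proposition 3.4.** *Let Assumption 3.1 hold and $\theta\in\mathbb R^d$.*

*(a) $V_\theta$ is concave in $y$, and each $z\in B_2$ has a multiplier $\ell\in\mathbb R$ with*

$$J_\theta(\mu)\le V_\theta(z)+\ell\,\big(c_x(\mu)-y\big)\qquad\text{for all }\mu\in\mathcal K. \tag{2}$$

*If $\theta=\theta^E$ and Assumption 3.2 holds, then $\ell\ge\lambda$.*

*(b) On each $B_\rho$ with $\rho<2$, the multipliers are bounded and $V_\theta$ is Lipschitz.*

*(c) Wherever $V_\theta$ is differentiable, every maximizer $\mu$ satisfies $\nabla_xV_\theta=(\partial_yV_\theta)\,\Phi^\top\mu$.*

## 4 IRL with Hidden Constraints

**Problem Formulation** Types $\omega$ are drawn from an arbitrary unknown distribution, and all types share $\theta^E$ and $f$. When we invoke an assumption, it holds for every type, with a common $\lambda$. For $z\in B_2$, an expert chooses a maximizer $\mu^E(z)$ of $J$ on $\mathcal F(z)$, with feature expectation $\sigma(z)=\Phi^\top\mu^E(z)$. All quantities are taken to be jointly measurable in $(\omega,z)$.

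The perturbation $z$ is uniform on $B_\rho$, with $0<\rho<2$, and independent of $\omega$. The learner sees $z$ and samples from $\mu^E(z)$, but no component of $\omega$. Some independence is necessary, as otherwise $\mathcal C=\{\mu^E(z)\}$ would explain all data under every reward.

Our benchmark is an *informed* learner, who sees $\omega$, $z$, and $\mu^E(z)$ exactly for the entire population. This learner can evaluate

$$L_\rho(\theta)=\mathbb E\big[V_\theta(z)-J_\theta(\mu^E(z))\big].$$

Up to a constant, this is the min-max objective of Schlaginhaufen & Kamgarpour (2023), averaged over experts. The informed learner's solution set and undetermined directions are

$$\Theta_\rho=\{\theta:L_\rho(\theta)=0\},\qquad \mathcal W_\rho=\operatorname{span}(\Theta_\rho-\theta^E).$$

Every $\theta\in\Theta_\rho$ explains the demonstrations with the true constraints. If $f=0$, then $2\theta^E\in\Theta_\rho$, so $\theta^E\in\mathcal W_\rho$.

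**Moment Formulation** Our central object is the symmetric $d\times d$ matrix

$$\boxed{M_\rho=\mathbb E\big[\,x\sigma^\top+\sigma x^\top-y\,\sigma\sigma^\top\big].} \tag{3}$$

It is quadratic in $\sigma$, so two independent samples from one expert give an unbiased estimate of it.

**Theorem 4.1.** *Let $f=0$ and let Assumption 3.1 hold. Suppose that each expert's choice depends on $z$ only through the set of maximizers. Then $M_\rho\theta^E=0$.*

The proof (Appendix B.1) rests on an invariance. Replacing $(x,y)$ by $(x+t\theta^E,\ y-tV(z))$ for small $t$ leaves the optimal occupancy measures unchanged, whatever the constraints. Potential shaping modifies the reward using the dynamics, whereas this transformation modifies the dynamics using the reward.

**Identifiability** Theorem 4.1 is useful only if the kernel is small. Our main result shows that it is as small as it can be. The result holds for every convex $f$ and every way of breaking ties.

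**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\rho'<\rho<2$.*

*(a) $M_\rho$ is positive semidefinite.*

*(b) For all $u\in\mathbb R^d$ with $\|u\|\le\lambda(\rho-\rho')/3$,*

$$u^\top M_\rho u\ \ge\ \frac{\lambda\rho(\rho-\rho')}{2}\Big(\frac{\rho'}{\rho}\Big)^{d+1}L_{\rho'}(\theta^E+u). \tag{4}$$

*(c) $\mathcal W_\rho\subseteq\ker M_\rho\subseteq\mathcal W_{\rho'}$. In particular, $\ker M_\rho=\mathcal W_\rho$ for all but at most $d$ radii $\rho$.*

The left side of (4) is observable, while the right side depends on all hidden constraints. The idea of the proof (Appendix B.2) is that the event $\{u^\top\sigma>v\}$ switches on at most once along each line of direction $(u,-v)$. The quadratic form is a weighted count of these switches. An expert who is suboptimal for $\theta^E+u$ forces a nearby switch for a whole interval of levels $v$. Part (c) immediately gives the following.

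**Corollary 4.3.** *Under Assumptions 3.1 and 3.2, the following hold for all but at most $d$ radii.*

*(a) The informed learner identifies $\theta^E$ exactly, meaning $\mathcal W_\rho=\{0\}$, if and only if $\kappa_1(M_\rho)>0$.*

*(b) If $f=0$ and $d\ge2$, the informed learner identifies $\theta^E$ up to scale, meaning $\mathcal W_\rho=\operatorname{span}(\theta^E)$, if and only if $\kappa_2(M_\rho)>0$.*

Section 5 shows that these same conditions suffice for a learner who knows nothing about the types. The comparison is also quantitative. Take $\rho'=\rho(d+1)/(d+2)$ and suppose $L_{\rho'}(\theta^E+u)\ge\alpha\|u\|^2$ for small $u$, orthogonal to $\theta^E$ in case (b). Then (4) bounds the relevant singular value below by $\alpha\lambda\rho^2/(6(d+2))$.

**Generalizability** An estimate $\hat\theta$ transfers to all dynamics and constraints. Indeed, if $\hat\mu$ maximizes $J_{\hat\theta}$ over any nonempty closed $\mathcal F\subseteq\Delta$, then

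$$\max_{\mu\in\mathcal F}J(\mu)-J(\hat\mu)\le2\|\hat\theta-\theta^E\|, \tag{5}$$

since $|J_{\hat\theta}-J|\le\|\hat\theta-\theta^E\|$ on $\Delta$.

We next show that the conditions of Corollary 4.3 do not require any expert to be unconstrained. Call the population *$j$-diverse* if each $j$-dimensional subspace of $\operatorname{span}\Phi$ meets $\mathcal U^{P_z}$ only at zero with positive probability. For $j=1$, this is the condition under which unconstrained entropy-regularized experts identify the reward. It holds for all $j\le n(m-1)$ if $P_0$ has a density given $(\gamma,w)$.

**Corollary 4.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\mu^E(z)$ have positive entries almost surely. Give each expert a cost matrix $\Psi\in\mathbb R^{nm\times k}$ that has a density conditionally on $(P_0,w,\gamma)$, and thresholds $b$ with arbitrary dependence on it.*

*(a) Let $\mathcal C=\{\mu:\Psi^\top\mu\le b\}$ with $k\le n(m-1)-1$, and let $f$ be differentiable at $\mu^E(z)$ almost surely. If the population is $1$-diverse, then $\ker M_\rho=\{0\}$.*

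*(b) Let $f=0$ and $\mathcal C=\{\mu:\Psi^\top\mu\le b,\ g(\mu)\le0\}$ with $k\le n(m-1)-2$. Here $g$ is a private continuous convex function that is almost surely differentiable at $\mu^E(z)$ and negative somewhere on $\mathcal F(z)$. If the population is $2$-diverse, then $\ker M_\rho=\operatorname{span}(\theta^E)$.*

The proofs are in Appendix B.3. In case (a), all constraints may be active, leaving each expert a single degree of freedom.

**Example 4.5.** Take states $s_\pm$, actions $\pm e_1,\pm e_2\in\mathbb R^2$, and $\Phi(s_\pm,a)=\frac12(\pm1,a)$. Let $P_0$ and $\nu_0$ be uniform, $\gamma=\frac12$, $w=\frac18(e_{s_+}-e_{s_-})$, and $f=0$. Write vectors in $\mathbb R^3$ as $\sigma=(\sigma_1,\bar\sigma)$. The hidden constraint is $\|\bar\sigma-c\|\le\frac1{16}$, with a private center satisfying $\|c\|\le\frac3{16}$.

The flow equations give $\sigma_1=(y+\bar x^\top\bar\sigma)/(16-x_1)$. Every permitted $\bar\sigma$ is attained by the policy $\pi(a|s)=\frac14+a^\top\bar\sigma$, which we let the experts use. For $\theta^E=(1,\cos\alpha,\sin\alpha)/\sqrt2$, both assumptions hold with $\lambda=\theta^E_1/18$, and

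$$\bar\sigma=c+\frac{\xi}{16\|\xi\|},\qquad \xi=\bar\theta^E+\frac{\theta^E_1\bar x}{16-x_1}. \tag{6}$$

If $c=-\frac18(\cos\alpha,\sin\alpha)$, the demonstrated actions earn less immediate reward than uniformly random ones. Nevertheless, $\ker M_\rho=\operatorname{span}(\theta^E)$ for every distribution of centers. To see this, take $\theta\in\Theta_{\rho'}$ and subtract a multiple of $\theta^E$ to make its first coordinate zero. The remaining two coordinates must be parallel to $\xi$ for almost every $z\in B_{\rho'}$, and hence vanish. Theorem 4.2(c) gives the claim.

The example also shows that monotonicity cannot simply be dropped from Corollary 4.3. If instead $\theta^E_1=0$ and $\bar\theta^E\neq0$, the informed learner still identifies the reward up to scale. But in (6), a rotation of $\bar\theta^E$ can then be offset by moving the centers.

**Remark 4.6.** Identification does not require an intervention. Suppose transition laws are observed, independent of $(\mathcal C,\nu_0,\gamma)$, and have a positive density on an open set. Choose $w$ and a density for $P_0$ so that all $P_z$ lie in that set. Then (3) is determined by the conditional moments of the demonstrations given the transition law.

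## 5 Finite Sample Setting

We observe $N$ independent experts, each with an independent perturbation $z_i$ uniform on $B_\rho$, where $\rho\le1$. A *draw* is the feature vector of a pair sampled from the expert's occupancy measure. It is obtained by stopping a trajectory at an independent geometric time. The proofs for this section are in Appendix C.

**Optimal Experts** Let $f=0$, $d\geq2$, and normalize $\|\theta^E\|=1$. Take two conditionally independent draws $\phi_i,\phi_i'$ from expert $i$ and set

$$\hat M=\frac1N\sum_{i=1}^N\big(x_i\phi_i^\top+\phi_ix_i^\top-y_i\phi_i\phi_i'^\top\big),\qquad \hat\theta\in\operatorname*{argmin}_{\|\theta\|=1}\|\hat M\theta\|.$$

Choose the sign so that $\sum_iy_i\phi_i^\top\hat\theta\ge0$. We allow the experts to make mistakes: the draws may come from any $\tilde\mu(\omega,z)\in\mathcal F(z)$ with $\mathbb E[V(z)-J(\tilde\mu)]\le\eta$. The matrix $M_\rho$ still refers to optimal behavior.

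**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold and $\kappa=\kappa_2(M_\rho)>0$. For $\delta\in(0,1)$, put*

$$\varepsilon=\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt N}+10\sqrt{\frac{(d+1)\eta}{\lambda\rho}}.$$

*If $\varepsilon<\kappa\lambda/(12(d+3))$, then with probability at least $1-\delta$,*

$$\|\hat\theta-\theta^E\|\le 9\rho\varepsilon/\kappa.$$

By (5), the learned reward is then at most $18\rho\varepsilon/\kappa$-suboptimal under every transition law and every set of constraints. The hidden constraints enter only through $\kappa$ and $\lambda$. The dependence on $N$ cannot be improved, even with unlimited data from each expert.

**Proposition 5.2.** *In Example 4.5, there are a distribution of centers and a constant $c_0>0$ such that $\inf_\alpha\kappa_2(M_\rho)>0$ and the following holds. For every $N$ and every estimator based on $(z_i,\mu_i^E)_{i\le N}$, there is an $\alpha$ for which $\|\hat\theta-\theta^E\|\ge c_0/\sqrt N$ with probability at least $1/4$.*

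**Regularized Experts** For general $f$, let $R=\|\theta^E\|+\max|f|$. We observe expert $i$ at both $z_i$ and $z_i^+=(x_i,y_i+h)$. We take draws $\phi_i,\phi_i'$ at $z_i$ and a draw $\phi_i^+$ at $z_i^+$. We also take estimates $F_i,F_i^+$ of $f(\mu^E)$ in the two environments, bounded in absolute value by $\max|f|$ and with conditional bias at most $R/\sqrt N$. Given $(\omega_i,z_i)$, the draw $\phi_i$ is independent of the other observations. For entropy regularization, plug-in estimates from $\lceil2nm\sqrt N\rceil$ state-action samples suffice.

With $\psi_i=(\rho^2-\|z_i\|^2)/2$, define $\hat\theta=\hat A^{-1}\hat b$, where

$$\hat A=\frac1N\sum_i\Big[x_i\phi_i'^\top-\frac{\psi_i}{h}\phi_i(\phi_i^+-\phi_i')^\top\Big],\qquad \hat b=\frac1N\sum_i\Big[x_iF_i-\frac{\psi_i}{h}\phi_i(F_i^+-F_i)\Big].$$

**Theorem 5.3.** *Let Assumptions 3.1 and 3.2 hold and $\kappa=\kappa_1(M_\rho)>0$. For $\delta\in(0,1)$, choose*

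$$h=\rho\,\big(2+\sqrt{2\log(2/\delta)}\big)^{1/2}N^{-1/4}.$$

*If $h\le\kappa/10$, then with probability at least $1-\delta$, the matrix $\hat A$ is invertible and $\|\hat\theta-\theta^E\|\le12Rh/\kappa$.*

## 6 Limitations and Future Work

The results require a shared reward and variation of the form (1) that is independent of the experts' types. They do not cover every family of dynamics, and small perturbations can make $\kappa$ small. The comparison with the informed learner uses monotonicity, although Theorem 4.1 does not. For regularized experts, we do not know whether the second environment is necessary or whether the rate $N^{-1/4}$ is optimal. Finally, we do not recover the constraints, so an agent using the learned reward must supply its own safety specification.

## 7 Summary

We studied IRL from experts whose convex constraints are private and unobserved. Under a monotone randomization of the dynamics, one observable matrix controls the IRL loss of a learner who knows all constraints, and its kernel is that learner's remaining ambiguity. A singular vector computation or a linear solve then recovers a reward that transfers to arbitrary dynamics and constraints.

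## References

- Altman, E. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.
- Amin, K., Singh, S. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569, 2016.
- Cao, H., Cohen, S., Szpruch, L. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- Chou, G., Ozay, N., Berenson, D. Learning constraints from locally-optimal demonstrations under cost function uncertainty. *IEEE Robotics and Automation Letters*, 2020.
- Dette, H., Hoderlein, S., Neumeyer, N. Testing multivariate economic restrictions using quantiles: the example of Slutsky negative semidefiniteness. *J. Econometrics*, 2016.
- Härdle, W., Hildenbrand, W., Jerison, M. Empirical evidence on the law of demand. *Econometrica*, 1991.
- Hoderlein, S. How many consumers are rational? *J. Econometrics*, 2011.
- Imbens, G., Angrist, J. Identification and estimation of local average treatment effects. *Econometrica*, 1994.
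- Kihlstrom, R., Mas-Colell, A., Sonnenschein, H. The demand theory of the weak axiom of revealed preference. *Econometrica*, 1976.
- Lindner, D., Chen, X., Tschiatschek, S., Hofmann, K., Krause, A. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.
- Lions, P.-L., Perthame, B., Tadmor, E. A kinetic formulation of multidimensional scalar conservation laws and related equations. *J. Amer. Math. Soc.*, 1994.
- Maes, S., Malhotra, R. Beyond the mean: testing consumer rationality through higher moments of demand. arXiv:2407.01538, 2024.
- Malik, S., Anwar, U., Aghasi, A., Ahmed, A. Inverse constrained reinforcement learning. *ICML*, 2021.
- Ng, A., Harada, D., Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Ng, A., Russell, S. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- Rolland, P., Viano, L., Schürhoff, N., Nikolov, B., Cevher, V. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.
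- Roy, R. La distribution du revenu entre les divers biens. *Econometrica*, 1947.
- Schlaginhaufen, A., Kamgarpour, M. Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*, 2023.
- Schlaginhaufen, A., Kamgarpour, M. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.
- Schlaginhaufen, A., Kamgarpour, M. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- Scobee, D., Sastry, S. Maximum likelihood constraint inference for inverse reinforcement learning. *ICLR*, 2020.
- Shah, S. I. H., den Hengst, F., Lisowska, A., ten Teije, A. Multi-objective constraint inference using inverse reinforcement learning. arXiv:2605.06951, 2026.
- Stoker, T. Consistent estimation of scaled coefficients. *Econometrica*, 1986.
- Villin, V., Freihaut, T., Schlaginhaufen, A., Dimitrakakis, C., Kamgarpour, M., Ramponi, G. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
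- Zhang, Z., Chiu, C.-Y., Chou, G. Learning unknown constraints without unsafe data via optimality and counterfactual regularization. arXiv:2610.09350, 2026.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.4

(a) The function $y'\mapsto\max\{J_\theta(\mu):\mu\in\mathcal K,\ c_x(\mu)=y'\}$ is finite and concave on the interval $c_x(\mathcal K)$. By Assumption 3.1, $y$ is an interior point of this interval. Any supergradient $\ell$ at $y$ satisfies (2). Under Assumption 3.2, applying (2) to a maximizer at a slightly larger income gives $\ell\ge\lambda$.

(b) Applying (2) to points of $\mathcal F(x,y\pm(2-\rho))$ gives $|\ell|\le2\max|J_\theta|/(2-\rho)$ on $B_\rho$. Applying it to a maximizer $\mu'$ at $z'\in B_\rho$ gives

$$V_\theta(z')-V_\theta(z)\le\ell\big(y'-y+(x'-x)^\top\Phi^\top\mu'\big)\le\sqrt2\,|\ell|\,\|z'-z\|.$$

Exchanging $z$ and $z'$ proves the claim.

(c) For small $a\in\mathbb R^d$, the maximizer $\mu$ remains feasible at $(x+a,\ y-a^\top\Phi^\top\mu)$. The value of $V_\theta$ at this point is therefore minimized at $a=0$. Its gradient in $a$ vanishes there, which is the claim. ∎

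### A.2 Proof of Example 3.3

Since $P_{(0,y)}$ is a transition law for $|y|<2$, we have $P_0(s_\pm|s,a)\ge2c$, and so $c\le1/4$. Moreover, $P_z(s_-|s,a)>0$ on the open ball $B_2$. Every feasible measure thus puts mass on $s_-$.

Starting from an optimal $\mu$, move a small multiple of $\mu(s_-,\cdot)$, of total mass $t$, to $(s_+,\cdot)$. The costs do not increase and the reward increases by at least $tr_0$. The regularization does not increase either. Indeed, it is a sum over states of one convex, positively homogeneous, and hence subadditive function of $\mu(s,\cdot)$.

The move increases $\tau$ by $t/(\gamma c)$ and changes $x^\top\Phi^\top\mu$ by at most $4t<t/(\gamma c)$. The new measure is therefore feasible at some $(x,y')$ with $0<y'-y\le2t/(\gamma c)$. By concavity, the right derivative of $V$ in $y$ is at least $\gamma cr_0/2$ everywhere on $B_2$. ∎

## B Proofs for Section 4

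Let $\psi(z)=\frac12\max(\rho^2-\|z\|^2,0)$. It vanishes on the boundary of $B_\rho$, and $\nabla\psi=-z$ inside. For Lipschitz $Q$, integration by parts therefore gives

$$\mathbb E[z\,Q]=\mathbb E[\psi\,\nabla Q]. \tag{7}$$

Also, $\mathbb E\psi=\rho^2/(d+3)$ and $\|M_\rho\|\le\mathbb E[2\|x\|+|y|]\le\sqrt5\rho$. By Proposition 3.4(b) and Rademacher's theorem, Proposition 3.4(c) applies almost everywhere.

### B.1 Proof of Theorem 4.1

It suffices to prove the identity for a fixed type. Choose $\rho<\rho_+<2$, and let $\Lambda$ bound both the multipliers and the Lipschitz constant of $V$ on $B_{\rho_+}$. On this ball, define

$$T_t(z)=z+t\,(\theta^E,-V(z)).$$

Here $t>0$ is small enough that $t\Lambda<1$ and $\sqrt2\,t\|\theta^E\|<\min(\rho_+-\rho,\ 2-\rho_+)$.

**Step 1: Invariance.** A measure $\mu\in\mathcal K$ is feasible at $T_t(z)$ if and only if

$$c_x(\mu)-y=t\big(J(\mu)-V(z)\big).$$

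For such $\mu$, inequality (2) gives $(1-t\ell)(J(\mu)-V(z))\le0$, so $J(\mu)\le V(z)$. A measure with $J(\mu)=V(z)$ is feasible at $T_t(z)$ if and only if it is feasible at $z$. The two sets of maximizers thus coincide, and $\sigma\circ T_t=\sigma$.

**Step 2: Change of variables.** The map $T_t$ is the identity plus a contraction, so it is bi-Lipschitz onto its image. Its Jacobian determinant is $1-t\partial_yV$ almost everywhere. Its image contains each $z_0\in B_\rho$, by the contraction principle on the closed ball of radius $\sqrt2\,t\|\theta^E\|$ about $z_0$. Hence

$$\int\psi\,\sigma\,dz=\int_{B_{\rho_+}}(\psi\circ T_t)\,\sigma\,(1-t\,\partial_yV)\,dz.$$

Since $\psi$ is Lipschitz and differentiable off a sphere, dominated convergence allows us to differentiate at $t=0^+$. This gives

$$\mathbb E\big[(yV-x^\top\theta^E)\,\sigma\big]=\mathbb E[\psi\,\sigma\,\partial_yV]=\mathbb E[\psi\nabla_xV]=\mathbb E[xV],$$

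where we used Proposition 3.4(c) and (7). Substituting $V=\sigma^\top\theta^E$ yields $M_\rho\theta^E=0$. ∎

### B.2 Proof of Theorem 4.2

In Steps 1–4 we fix a type; parts (a) and (b) follow by averaging over types. Fix $u\ne0$ and write

$$q=u^\top\sigma,\qquad e_v=(u,-v),\qquad \chi_v=\mathbb 1\{q>v\}.$$

**Step 1: Decomposition into levels.** We use the decomposition familiar from kinetic formulations of conservation laws (Lions et al., 1994). Since $|q|\le\|u\|$,

$$q=-\|u\|+\int_{-\|u\|}^{\|u\|}\chi_v\,dv,\qquad q^2=\|u\|^2+2\int_{-\|u\|}^{\|u\|}v\chi_v\,dv.$$

As $\mathbb Ez=0$, it follows that

$$u^\top M_\rho u=\mathbb E\big[2(u^\top x)q-yq^2\big]=2\int_{-\|u\|}^{\|u\|}\mathbb E\big[(e_v^\top z)\chi_v(z)\big]\,dv. \tag{8}$$

**Step 2: A revealed preference inequality.** Let $z$ and $z'=z+te_v$ lie in $B_2$, with $t>0$ and multipliers $\ell,\ell'\ge\lambda$. Let $\mu\in\mathcal F(z)$. Applying (2) at $z'$ to $\mu$, and at $z$ to $\mu^E(z')$, gives

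$$J(\mu)\le V(z')-\ell't\,(u^\top\Phi^\top\mu-v),\qquad V(z')\le V(z)+\ell t\,(q(z')-v).$$

Combining the two,

$$\ell t\,\big(q(z')-v\big)\ \ge\ J(\mu)-V(z)+\ell't\,\big(u^\top\Phi^\top\mu-v\big). \tag{9}$$

**Step 3: Proof of (a).** Taking $\mu=\mu^E(z)$ in (9) shows that $q(z)>v$ implies $q(z')>v$. So $\chi_v$ is nondecreasing in the direction $e_v$.

Consider a chord of $B_\rho$ in this direction, parametrized by arc length $s\in(-l,l)$ from its midpoint. There is a switching point $z^*$, with coordinate $s^*\in[-l,l]$, such that $\chi_v=0$ before it and $\chi_v=1$ after it. Therefore

$$\int_{\text{chord}}(e_v^\top z)\chi_v\,ds=\|e_v\|\int_{s^*}^ls\,ds=\|e_v\|\,\psi(z^*)\ge0. \tag{10}$$

Integrating over chords and using (8) proves (a).

**Step 4: Proof of (b).** Put $a=\rho-\rho'$ and let $G(z)=V_{\theta^E+u}(z)-J_{\theta^E+u}(\mu^E(z))\geq0$. Define

$$D_v=\{z\in B_{\rho'}:\ q(z)\le v<q(z)+G(z)\}.$$

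Let $z\in D_v$, and let $\mu$ maximize $J_{\theta^E+u}$ on $\mathcal F(z)$. Then

$$J(\mu)-V(z)+(u^\top\Phi^\top\mu-v)=q(z)+G(z)-v>0. \tag{11}$$

Since $J(\mu)\le V(z)$, we have $q(z)\le v<u^\top\Phi^\top\mu$. In particular, $|v|\le\|u\|$. The point $z'=z+e_v/\lambda$ therefore satisfies $\|z'-z\|\le\sqrt2\|u\|/\lambda\le a/2$.

Apply (9) with $t=1/\lambda$. As $\ell't\ge1$, inequality (11) makes its right side positive. Thus $\chi_v(z)=0$ and $\chi_v(z')=1$, and the switching point lies on the segment from $z$ to $z'$.

This has two consequences for every chord that meets $D_v$. First, the intersection has length at most $\|e_v\|/\lambda$. Second, $\|z^*\|\le\rho-a/2$, so $\psi(z^*)\ge a\rho/4$. Hence (10) is at least $\lambda a\rho/4$ times the length of the intersection. The same bound holds trivially for the other chords. By (8) and Fubini's theorem,

$$u^\top M_\rho u\ge\frac{\lambda a\rho}2\int\Pr(z\in D_v)\,dv=\frac{\lambda a\rho}2\,\mathbb E\big[G\,\mathbb 1\{z\in B_{\rho'}\}\big].$$

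After averaging over types, the last expectation equals $(\rho'/\rho)^{d+1}L_{\rho'}(\theta^E+u)$.

**Step 5: Proof of (c).** If $u\in\ker M_\rho$, part (b) shows that $\theta^E+tu\in\Theta_{\rho'}$ for small $t$. Hence $u\in\mathcal W_{\rho'}$.

Conversely, let $\theta^E+u\in\Theta_\rho$. For almost every type, $\mu^E(z)$ is optimal for both parameters at almost every $z\in B_\rho$. The Lipschitz function $Q=V_{\theta^E+u}-V$ then equals $q$ almost everywhere. Proposition 3.4(c), applied to both parameters, gives $\nabla_xQ=\sigma\,\partial_yQ$, and so $u^\top\nabla_xQ=Q\,\partial_yQ$ almost everywhere. For each such type, (7) gives

$$\mathbb E_z\big[2(u^\top x)Q-yQ^2\big]=2\,\mathbb E_z\big[\psi\,(u^\top\nabla_xQ-Q\,\partial_yQ)\big]=0.$$

Thus $u^\top M_\rho u=0$, and $M_\rho u=0$ by (a). Taking spans gives $\mathcal W_\rho\subseteq\ker M_\rho$.

Finally, if $\ker M_\rho\ne\mathcal W_\rho$, then $\dim\mathcal W_{\rho'}>\dim\mathcal W_\rho$ for all $\rho'<\rho$. The dimension is nonincreasing in the radius and lies in $\{0,\dots,d\}$, so this happens at most $d$ times. ∎

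### B.3 Proof of Corollary 4.4

Suppose $u\in\ker M_\rho$, with $u\ne0$ in case (a) and $u\notin\operatorname{span}(\theta^E)$ in case (b). Let $Z=\operatorname{span}(\Phi u)$ and $j=1$ in case (a). Let $Z=\operatorname{span}(\Phi\theta^E,\Phi u)$ and $j=2$ in case (b), where $\theta^E\ne0$ by monotonicity. Then $\dim Z=j$.

For each $\rho'<\rho$, Theorem 4.2(b) gives $t>0$ with $\theta^E+tu\in\Theta_{\rho'}$. We compare the first-order conditions for the two parameters, in which the nonnegativity constraints are inactive. Write $Y=\mathcal U^{P_z}+\operatorname{span}\Psi$.

In case (a), both rewards lie in $\nabla f(\mu^E)+Y$, so $\Phi u\in Y$. In case (b), both lie in $Y+\operatorname{span}(\nabla g(\mu^E))$, so a nontrivial combination of them lies in $Y$. Letting $\rho'\uparrow\rho$, we find that $Z\cap Y\ne\{0\}$ almost surely.

By diversity, however, $Z+\mathcal U^{P_z}$ has dimension $n+j$ with positive probability. Since $\Psi$ has a conditional density and $n+j+k\le nm$, its columns are almost surely independent modulo this space. On that event $Z\cap Y=\{0\}$, a contradiction. In case (b), $\theta^E$ lies in the kernel by Theorem 4.2(c). ∎

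We also verify that a density for $P_0$ implies diversity. Let $Z\subseteq\operatorname{span}\Phi$ have dimension $j\le n(m-1)$. Since $\mathbf 1\notin Z$, some $n$-dimensional subspace contains $\mathbf 1$ and meets $Z$ only at zero. Choose a basis matrix $A$ of it with $A\mathbf 1=(1-\gamma)\mathbf 1$. Then $A=E-\gamma P$ for a matrix $P$ with unit row sums. So the condition $\dim(Z+\operatorname{span}(E-\gamma P))<n+j$ defines a proper algebraic subset of such matrices, which $P_z$ avoids almost surely.

## C Proofs for Section 5

Let $X_1,\dots,X_N$ be i.i.d. elements of a Euclidean space, of norm at most $c$. Their average has expected distance at most $c/\sqrt N$ from its mean. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\Big\|\frac1N\sum_iX_i-\mathbb EX_1\Big\|\le c\,\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt N}. \tag{12}$$

For matrices, we apply this in the Frobenius norm.

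### C.1 Proof of Theorem 5.1

**Step 1: Suboptimal experts.** Let $\tilde\sigma=\Phi^\top\tilde\mu$, let $u$ be a unit vector, and put $a=\rho/(d+1)$. Apply (4) with outer radius $\rho+a$ and inner radius $\rho$. Since $(1+a/\rho)^{d+1}\le e$ and $\|M_{\rho+a}\|\le\sqrt5(\rho+a)$,

$$L_\rho(\theta^E\pm tu)\le\frac{2e\sqrt5\,t^2}{\lambda a}\le\frac{25\,t^2}{2\lambda a}\qquad\text{for }0<t\le\lambda a/3.$$

As $\tilde\mu$ is feasible,

$$\pm t\,u^\top(\tilde\sigma-\sigma)\le\big[V_{\theta^E\pm tu}-J_{\theta^E\pm tu}(\mu^E)\big]+\big[V-J(\tilde\mu)\big].$$

Both brackets are nonnegative, so $\mathbb E|u^\top(\tilde\sigma-\sigma)|\le25t/(\lambda a)+\eta/t$. Choosing $t=\sqrt{\lambda a\eta}/5$ gives

$$\mathbb E|u^\top(\tilde\sigma-\sigma)|\le\beta:=10\sqrt{\eta/(\lambda a)}.$$

If this $t$ exceeds $\lambda a/3$, then $\beta>2$ and the bound is trivial. If $\eta=0$, let $t\downarrow0$.

The matrix $\mathbb E\hat M$ is (3) with $\tilde\sigma$ in place of $\sigma$. It is symmetric, and

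$$|u^\top(\mathbb E\hat M-M_\rho)u|\le\mathbb E\big[2(\|x\|+|y|)\,|u^\top(\tilde\sigma-\sigma)|\big]\le3\rho\beta.$$

Similarly, $g=\mathbb E[y\sigma]$ and $\hat g=\frac1N\sum_iy_i\phi_i$ satisfy $\|\mathbb E\hat g-g\|\le\rho\beta$. By (12), with probability at least $1-\delta$,

$$\|\hat M-M_\rho\|\le3\rho\varepsilon,\qquad\|\hat g-g\|\le\rho\varepsilon.$$

**Step 2: Direction.** Theorem 4.2(c) gives $M_\rho\theta^E=0$. By the definition of $\hat\theta$,

$$\|M_\rho\hat\theta\|\le\|\hat M\theta^E\|+3\rho\varepsilon\le6\rho\varepsilon.$$

The component of $\hat\theta$ orthogonal to $\theta^E$ thus has norm at most $6\rho\varepsilon/\kappa$. Hence some $\theta^*\in\{\pm\hat\theta\}$ satisfies $\|\theta^*-\theta^E\|\le6\sqrt2\rho\varepsilon/\kappa\le9\rho\varepsilon/\kappa$.

**Step 3: Sign.** By (7) and monotonicity, $g^\top\theta^E=\mathbb E[\psi\,\partial_yV]\ge\lambda\rho^2/(d+3)$. Using $\|g\|\le\rho$ and $\kappa\le3\rho$,

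$$\hat g^\top\theta^*\ge\frac{\lambda\rho^2}{d+3}-\frac{9\rho^2\varepsilon}\kappa-\rho\varepsilon\ge\rho^2\Big(\frac\lambda{d+3}-\frac{12\varepsilon}\kappa\Big)>0.$$

Therefore $\hat\theta=\theta^*$. ∎

### C.2 Proof of Proposition 5.2

Give the centers a density $p$, supported in the disc of radius $3/16$, with $\sqrt p$ continuously differentiable. By (6), $M_\rho$ is continuous and periodic in $\alpha$. By Example 4.5, $\kappa_2(M_\rho)$ is positive for each $\alpha$, so its infimum is positive.

The measure $\mu^E$ is a function of $(z,\bar\sigma)$ that does not involve $\alpha$. Given $z$, the density of $\bar\sigma$ is the translate of $p$ by $\xi/(16\|\xi\|)$. Since $\|\bar x\|/(16-x_1)\le1/7$, this shift is $1$-Lipschitz in $\alpha$.

The squared $L^2$ distance between the square roots of the observation densities at $\alpha$ and $\alpha'$ is thus at most $I(\alpha-\alpha')^2$, where $I=\int\|\nabla\sqrt p\|^2$. For $N$ experts, the total variation distance is at most $\sqrt{NI}\,|\alpha-\alpha'|$. Choose $|\alpha-\alpha'|=1/(2\sqrt{N(1+I)})$, so that it is at most $1/2$. Under one of the two parameters, any estimator then errs by at least half the distance between them with probability at least $1/4$. That distance is at least a constant times $N^{-1/2}$. ∎

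### C.3 Proof of Theorem 5.3

Note that $h\le\kappa/10\le\rho$, so $z^+\in B_2$. For a function $Q$, write $Q^+(z)=Q(x,y+h)$.

**Step 1: Finite differences.** For bounded measurable $Q$,

$$\Big|\mathbb E\Big[\psi\,\frac{Q^+-Q}h\Big]-\mathbb E[yQ]\Big|\le h\sup|Q|. \tag{13}$$

To see this, fix $x$ and let $2l$ be the length of the corresponding chord. The difference of the two integrals in $y$ is

$$\int Q\,\Big[\partial_y\psi(y)-\frac{\psi(y)-\psi(y-h)}h\Big]dy.$$

The function $\partial_y\psi=-y\,\mathbb 1\{|y|<l\}$ has total variation $4l$. The bracket therefore has $L^1$ norm at most $\frac1h\int_0^h4ls\,ds=2lh$. Integrating over $x$ gives (13).

**Step 2: Bias.** Define the residual $\zeta=\mathbb E[xV-\psi\,\sigma\,(V^+-V)/h]$. By (7) and Proposition 3.4(c),

$$\zeta=\mathbb E\Big[\psi\,\sigma\Big(\partial_yV-\frac{V^+-V}h\Big)\Big].$$

The scalar in parentheses is nonnegative by concavity. Since $\|\sigma\|\le1$, (7) and (13) give

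$$\|\zeta\|\le\mathbb E[yV]-\mathbb E\big[\psi\,(V^+-V)/h\big]\le Rh.$$

**Step 3: Coercivity.** Let $A=\mathbb E\hat A$, let $u$ be a unit vector, and put $q=u^\top\sigma$. Conditional independence and the inequality $q(q^+-q)\le\frac12((q^+)^2-q^2)$ give

$$u^\top Au=\mathbb E\Big[(u^\top x)q-\psi\,\frac{q(q^+-q)}h\Big]\ge\mathbb E\Big[(u^\top x)q-\psi\,\frac{(q^+)^2-q^2}{2h}\Big]\ge\frac{u^\top M_\rho u}2-\frac h2.$$

The last step is (13) with $Q=q^2$. By Theorem 4.2(a), $u^\top Au\ge(\kappa-h)/2$.

**Step 4: Sampling error.** The summands of $\hat A$ have norm at most $\rho+\rho^2/h\le2\rho^2/h$. Those of $\hat A\theta^E-\hat b$ have norm at most $2R\rho^2/h$, and their mean is within $2R\rho^2/(h\sqrt N)$ of $\zeta$. By (12) and the choice of $h$, with probability at least $1-\delta$,

$$\|\hat A-A\|\le2h,\qquad\|\hat A\theta^E-\hat b\|\le Rh+2Rh.$$

For every unit $u$, we then have $u^\top\hat Au\ge\kappa/2-5h/2\ge\kappa/4$. Hence $\|\hat A^{-1}\|\le4/\kappa$ and $\|\hat\theta-\theta^E\|\le12Rh/\kappa$. ∎

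Finally, we check the claim about entropy regularization with weight $\beta_0$. The plug-in entropy of $T$ samples on $k$ points is too small in expectation by $\mathbb E\,\mathrm{KL}(\hat p\|p)\le\mathbb E\,\chi^2(\hat p\|p)\le(k-1)/T$. The regularization is $\beta_0$ times the state entropy minus the state-action entropy, so its plug-in bias is at most $\beta_0nm/T$. Since $R\ge\beta_0\log2$, taking $T\ge2nm\sqrt N$ makes this at most $R/\sqrt N$.
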